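# How Many Greedy Runs Does Sparse Sensing for Gaussian Detection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors for Gaussian detection can be selected by running a greedy algorithm on several surrogate costs and keeping the best subset. We determine, up to absolute constants, the best guarantee that $q\ge2$ such runs can have when the surrogates are arbitrary but independent of the sensor budget. For a common covariance matrix with condition number at most $\kappa$, the worst-case loss factor in signal-to-noise ratio is $\Theta(\kappa^{2/(q+2)})$. For two arbitrary Gaussian hypotheses with condition numbers at most $\kappa$, and budgets of at least two sensors, it is $\Theta(\kappa^{4/(q+2)})$ for each of the Kullback-Leibler, J- and Bhattacharyya divergences. As $\kappa\to\infty$, a fixed loss factor $\rho>1$ takes $(2+o(1))\log_\rho\kappa$ runs in the first setting and $(4+o(1))\log_\rho\kappa$ in the second. The lower bounds use no complexity assumption. The matching surrogates are built from optimal subsets and are not claimed to be efficiently computable.

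## I. Introduction

A detector that may read only $K$ out of $M$ sensors needs a rule for choosing them. Correlation makes this choice hard, because a group of sensors can cancel its own noise and yet be nearly useless when one member is missing. The usual detection criteria are therefore not submodular.

Coutino, Chepuri and Leus [1] proposed to run the greedy algorithm on a submodular surrogate of the criterion. For the signal-to-noise ratio (SNR), neither their surrogate nor the SNR itself wins on all their examples. They suggest building both solutions and keeping the better one, and they note that ties may call for further branches.

This paper asks how far that strategy can be improved. What could the best two surrogates guarantee, what does each further run buy, and how many runs are needed for a guarantee such as $1-1/e$ on the criterion itself?

### A. Prior Art

Divergence-based sensor selection was studied in [2], [3] and, with submodular tools, in [1]. The $1-1/e$ guarantee in [1] follows from [4] and concerns the value of the surrogate. Maximizing the SNR is equivalent to subset selection in regression. There, the analysis of Das and Kempe [5] gives a loss factor $O(\kappa)$ for one greedy run. Lin, Mirrokni and Woodruff [6] recently proved a condition-number barrier for a related bicriteria problem. It concerns polynomial-time algorithms and assumes a small-set expansion hypothesis.

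A greedy run produces nested subsets, so the closest framework is the incremental maximization of Bernstein, Disser, Groß and Himburg [7]. It asks for one ordering that is good at every budget, regardless of running time. Bienkowski et al. [8] improve on greedy in this framework for submodular objectives. Disser and Weckbecker [9] treat a broader class, which contains the SNR and again yields $O(\kappa)$. We know of no earlier tight bound for the best of several runs, or for nested selection with unequal covariances.

From [7] we borrow the concatenation of ordered optimal sets and the use of disjoint groups in lower bounds. Dealing out geometric levels in rotation is familiar from contract scheduling [10], and ordering by repeated deletion from dense-subgraph algorithms [11].

### B. Overview and Main Contributions

Throughout, covariance matrices have condition number at most $\kappa$. Surrogates may depend on the hypotheses in any way, but not on $K$.

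- For a common covariance and every $q\ge2$, the optimal worst-case loss is $\Theta(\kappa^{2/(q+2)})$, with constants independent of $q$ and $M$. The best pair of surrogates thus loses $\Theta(\sqrt\kappa)$, whereas the pair in [1] can lose $\kappa/3$.
- For arbitrary means and covariances, $q\ge2$ and $K\ge2$, the optimal loss is $\Theta(\kappa^{4/(q+2)})$ for all three divergences in [1]. The main tool is a dimension-free bound on how fast a Gaussian divergence decays when sensors are removed in a suitable order.
- In both settings we find the number of runs needed for any fixed loss as $\kappa\to\infty$, including its leading constant.

The upper bounds are existence results, as in [7]–[9].

### C. Outline and Notation

Section II defines the problem and Section III states the tools. Sections IV and V treat uncommon means and uncommon covariances, and Section VI concludes. The longer proofs are in the appendices.

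A subscript $\mathcal A$ restricts a vector, or the rows and columns of a matrix, to the index set $\mathcal A$. For an ordering $\pi$, the set of its first $K$ elements is $\pi[K]$. Logarithms without a base are natural.

## II. Problem Statement

The $M$ candidate measurements follow $\mathcal N(\theta_i,\Sigma_i)$ under hypothesis $\mathcal H_i$, $i=0,1$. Both covariances are positive definite with condition number at most $\kappa$. Put
$$\delta=\theta_1-\theta_0,\qquad \Delta=\Sigma_1-\Sigma_0,\qquad \Sigma_t=\Sigma_0+t\Delta .$$
Let $f(\mathcal A)$ be one of the divergences in Table I between the two laws of the measurements in $\mathcal A$. Each has the form
$$f(\mathcal A)=\underbrace{\int_0^1\delta_{\mathcal A}^T\Sigma_{t,\mathcal A}^{-1}\delta_{\mathcal A}\,d\alpha(t)}_{f_{\rm m}(\mathcal A)}+\underbrace{\int_0^1\operatorname{tr}\{(\Sigma_{t,\mathcal A}^{-1}\Delta_{\mathcal A})^2\}\,d\nu(t)}_{f_{\rm c}(\mathcal A)}.\tag{1}$$

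**Table I.** The measures in (1).

| Divergence | $\alpha$ | $d\nu/dt$ |
|---|---|---|
| Kullback-Leibler, $\mathcal K(\mathcal H_1\Vert\mathcal H_0)$ | mass $1/2$ at $0$ | $(1-t)/2$ |
| J-divergence | mass $1/2$ at each of $0,1$ | $1/2$ |
| Bhattacharyya | mass $1/8$ at $1/2$ | $\min\{t,1-t\}/4$ |

To check (1), let $F(t)=\log\det\Sigma_{t,\mathcal A}$, so that the trace equals $-F''(t)$. The covariance terms of the three divergences are
$$\tfrac12[F'(0)+F(0)-F(1)],\qquad \tfrac12[F'(0)-F'(1)],\qquad \tfrac12F(\tfrac12)-\tfrac14[F(0)+F(1)].$$
Integration by parts gives the table.

We consider two models, indexed by the smallest budget $d$ that is counted.

- **Model $d=1$:** $\Sigma_0=\Sigma_1=\Sigma$. Each divergence is a constant multiple of the SNR $s(\mathcal A)=\delta_{\mathcal A}^T\Sigma_{\mathcal A}^{-1}\delta_{\mathcal A}$.
- **Model $d=2$:** the means and the covariances may both differ. Budgets start at two because one sensor cannot observe a change in correlation. One extra run would cover $K=1$.

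**Definition 1 (Loss).** The loss of orderings $\pi_1,\dots,\pi_q$ is the least $\rho\ge1$ such that
$$\max_{|\mathcal A|=K}f(\mathcal A)\le\rho\,\max_i f(\pi_i[K])\qquad\text{for all }d\le K\le M.$$
Let $R_d(q,\kappa)$ be the supremum, over instances of model $d$ of any size, of the smallest loss of $q$ orderings. Let $Q_d(\rho,\kappa)$ be the least $q$ with $R_d(q,\kappa)\le\rho$.

A greedy run that uses $K$ only to stop returns the prefixes of one ordering. Conversely, every ordering is the greedy order of a non-decreasing modular function, obtained by assigning decreasing positive weights along it. Hence $R_d(q,\kappa)$ is exactly the best guarantee available from $q$ budget-independent submodular surrogates.

This covers the greedy methods of [1] for the SNR and the J-divergence. It does not cover methods that solve a different problem for each $K$, such as convex relaxation or the SupSub procedure.

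## III. Preliminaries

### A. Gradual Set Functions

The upper bounds use only the following property.

**Definition 2 (Graduality).** A non-negative, non-decreasing set function $f$ is $(d,\mu)$-gradual if every set $\mathcal A$ of size $n\ge d$ has an ordering $\pi$ with
$$f(\mathcal A)\le\Big(1+\mu\,\frac{n-k}{k}\Big)^{d}f(\pi[k]),\qquad d\le k\le n.\tag{2}$$

**Theorem 1 (Several orderings).** Let $f$ be $(d,\mu)$-gradual, with $d\in\{1,2\}$ and $\mu\ge1200$.

(a) For every $q\ge2$, there are $q$ orderings with loss at most $(8\mu^{2/(q+2)})^d$.

(b) Let $1<g<r$ and $\epsilon=\min\{1,r/g-1\}$. There are $\lceil\log_g(12\mu^2/\epsilon)\rceil$ orderings with loss at most $r^d$.

*Proof.* See Appendix A. ∎

**Theorem 2 (Gaussian divergences are gradual).** In model $d\in\{1,2\}$, each divergence in Table I is $(d,1200\kappa)$-gradual.

*Proof.* See Appendix B. ∎

### B. Equicorrelated Blocks

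The lower bounds use one building block. A *block of size $n\ge2$ and weight $w>0$* consists of $n$ sensors with
$$\Sigma=\kappa I-\frac{\kappa-1}{n}\mathbf 1\mathbf 1^T,\qquad\delta=\sqrt{w/n}\,\mathbf 1.$$
Its eigenvalues are $1$ and $\kappa$, and $\Sigma\delta=\delta$. The all-one vector is an eigenvector of every principal submatrix. Hence any $k$ of the sensors have SNR
$$\frac{wk}{k+\kappa(n-k)}.\tag{3}$$
A complete block has SNR $w$. An incomplete one has at most $w/(\kappa(n-k))$ per selected sensor. The SNRs of independent blocks add.

## IV. Observations with Uncommon Means

### A. The Optimal Loss

**Theorem 3 (Common covariance).**

(a) For all $q\ge2$ and $\kappa\ge1$,
$$\tfrac19\,\kappa^{2/(q+2)}\le R_1(q,\kappa)\le280\,\kappa^{2/(q+2)}.$$

(b) For fixed $\rho>1$ and $\kappa\to\infty$, $\;Q_1(\rho,\kappa)=(2+o(1))\log_\rho\kappa$.

*Proof.* The upper bounds follow from Theorems 1 and 2. For (a), use $8\sqrt{1200}<280$. For (b), take $r=\rho$, let $\kappa\to\infty$, and then let $g\uparrow r$. The lower bounds are proved in Appendix C. ∎

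In particular, guaranteeing a fraction $1-1/e$ of the optimal SNR takes about $4.36\log\kappa$ runs for large $\kappa$. The lower bound in (a) persists when only budgets above any prescribed size are counted.

### B. When Do Both Existing Runs Fail?

Up to an additive term depending only on $|\mathcal A|$, the Schur complement surrogate of [1] equals $\log(s(\mathcal A)\det\Sigma_{\mathcal A})$. Take one block of size $n$ and weight $n$. Add $n$ independent decoy sensors, each with variance $\kappa$ and mean difference $\sqrt3$.

Suppose only decoys have been selected so far. Another decoy adds $3/\kappa$ to the SNR and multiplies the determinant by $\kappa$. A block sensor adds at most $2/\kappa$ and multiplies the determinant by at most $\kappa$.

The SNR run and the surrogate run therefore both start with all $n$ decoys. At $K=n$ they reach $3n/\kappa$, while the block reaches $n$. Their loss is at least $\kappa/3$, whereas the best two runs always achieve $O(\sqrt\kappa)$.

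## V. Observations with Uncommon Covariances

When the covariances differ, the exponent doubles. No assumption is made on the rank or sign of $\Delta$, or on the relative scale of $\Sigma_0$ and $\Sigma_1$.

**Theorem 4 (General Gaussian pairs).** For each divergence in Table I and budgets $K\ge2$, the following hold.

(a) For all $q\ge2$ and $\kappa\ge1$,
$$\tfrac1{81}\,\kappa^{4/(q+2)}\le R_2(q,\kappa)\le280^2\,\kappa^{4/(q+2)}.$$

(b) For fixed $\rho>1$ and $\kappa\to\infty$, $\;Q_2(\rho,\kappa)=(4+o(1))\log_\rho\kappa$.

The lower bounds already hold with equal means and $\Delta$ of rank one.

*Proof.* The upper bounds follow from Theorems 1 and 2 as before, with $r=\sqrt\rho$ in (b).

For the lower bounds we may assume $\kappa>1$. Take a block instance $(\delta,\Sigma)$ from Appendix C, with SNR function $s$. Consider equal means and
$$\Sigma_0=\Sigma,\qquad\Sigma_1=\Sigma+\epsilon\,\delta\delta^T.$$
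Since $\Sigma\delta=\delta$, both spectra lie in $[1,\kappa]$ for small $\epsilon>0$. By (1),
$$\lim_{\epsilon\downarrow0}f(\mathcal A)/\epsilon^2=\nu([0,1])\,s(\mathcal A)^2 .$$
Every nonempty set has positive SNR, and there are finitely many orderings. So the smallest loss of $q$ orderings for $f$ tends to the square of that for $s$, both taken over $K\ge2$. Appendix C uses only such budgets. Its first construction gives (a), and its second, applied with $\sqrt\rho$, gives (b). ∎

## VI. Conclusions

For $q\ge2$, keeping the best of $q$ budget-independent greedy runs has optimal worst-case loss $\Theta(\kappa^{2/(q+2)})$ under a common covariance. For general Gaussian pairs and $K\ge2$, the optimal loss is the square of this. There is therefore polynomial room to improve the two-run method of [1], but no fixed number of surrogates gives a guarantee independent of the conditioning. Our matching designs use optimal subsets, and we have not addressed the cost of finding them.

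## Appendix A: Proof of Theorem 1

Call $f(\mathcal A)^{1/d}$ the *value* of $\mathcal A$. For $d\le K\le M$, let $v(K)$ be the largest value of $K$ sensors, and put $v(K)=0$ for $K<d$. We may assume $v(M)>0$, and then $v(d)>0$ by (2). For $0<u\le v(M)$, let
$$N(u)=\min\{K\ge d:\ v(K)\ge u\}.$$
Let $O_n$ be an optimal set of size $n$, listed in the order given by (2). For $d\le k\le n$, its first $k$ entries have value at least
$$\frac{v(n)}{1+\mu(n-k)/k}\ \ge\ \frac{k\,v(n)}{\mu n}.\tag{4}$$
Consequently,
$$N(x\,v(n))\le2+x\mu n,\qquad0<x\le1.\tag{5}$$

We build lists by concatenating sets $O_n$, allowing repetitions. A list *serves* $K$ if its first $K$ entries, or all of them if it is shorter, have value at least $v(K)/r$. Deleting repetitions and appending the unused sensors turns a list into an ordering and only enlarges its prefixes. It therefore suffices to find lists that together serve all budgets.

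### 1) Parameters for part (a)

Put $r=8\mu^{2/(q+2)}$, $\lambda=\mu/r$ and $C=4096$. Since $q\ge2$, we have $\lambda\ge\sqrt\mu/8\ge4$ and
$$r^q\ge C\lambda^2,\qquad r^q\ge8^q\mu,\qquad8\le r\le64\lambda\le16^\lambda.\tag{6}$$
A *$c$-schedule for $b$* consists of lists $L_1,\dots,L_q$ that together serve $d,\dots,b$ and satisfy
$$|L_i|\le c\,N(v(b)/r^i),\qquad i=1,\dots,q.$$
Part (a) follows from Lemma 2 below with $b=M$.

### 2) Small budgets

**Lemma 1.** Every budget $b\le C\lambda$ has an $8$-schedule.

*Proof.* Let $u=v(b)/r^q$ and $n=N(u)$. Since $\mu b\le r^{q+1}$, (4) shows that
$$\text{for }d\le k\le b,\text{ the first }d\text{ entries of }O_k\text{ have value at least }v(k)/r^{q+1}.\tag{7}$$
Taking $k=b$ gives $v(d)\ge u/r$. Thus $O_d$ serves every budget $K<n$.

Define non-decreasing levels $t_1,\dots,t_{3q+3}$ by
$$t_1=\max\{v(n-2),u/r\},\quad t_2=\max\{v(n-1),u/r\},\quad t_3=u,\quad t_{j+3}=rt_j.$$
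Then $t_{3q+3}=v(b)$. Write $k_j=N(t_j)\le b$ and $S_j=O_{k_j}$, and note that $k_3=n$. A list whose first $K$ entries contain $S_j$ serves $K$ in either of two situations: $j\le 3q$ and $K<k_{j+3}$, or $j\ge3q$ and $K\le b$.

We construct the lists $\Lambda_m=L_{q+1-m}$, whose permitted length is $8k_{3m}$. Call $j\in\{3,\dots,3q\}$ a *gap* if $k_{j+1}\ge2k_j$.

*There is no gap.* Take $\Lambda_m=S_{3m+1}$, of length at most $2k_{3m}$. These lists serve $[k_4,b]$. By (7), $\Lambda_q$ starts with value at least $t_1/r$, so it serves all budgets $K\le n-2$.

Any remaining budget satisfies $n/2\le K<k_4$. Moreover, $k_{3q+1}\le2^{3q-2}n\le8^qK$. By (4) and (6), the first $K$ entries of $\Lambda_q$ have value at least
$$t_{3q+1}/(8^q\mu)\ge t_{3q+1}/r^q=t_4/r.$$
So $K$ is served.

*There is a gap.* Choose a gap $j=3p+c$ with $c\in\{0,1,2\}$ as small as possible. If $c>0$, then $p<q$. Set
$$\Lambda_m=\begin{cases}S_{3m+c-2},&m<p,\\ S_{j-2}\,S_j,&m=p,\\ S_{3m+c},&m>p.\end{cases}$$
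The list $\Lambda_p$ is complete by position $2k_j\le k_{j+1}$, and its first part serves $[k_{j-2},k_{j+1})$. Hence the lists serve $[k_{c+1},b]$. For the earlier budgets, we use that a gap forces $t_{j+1}>t_j$.

- If $c=0$, then $t_1>u/r$, so $k_1\le n-2$. Prepend $O_d$ to $\Lambda_1$. This serves all budgets $K<n$, and $O_dS_1$ is complete by position $n$. If $p=1$, the whole list is still complete by $2k_3$. No budget is lost.
- If $c=1$, then $t_2>t_1$, so $k_2\le n-1$. Every earlier budget has $v(K)\le t_1$ and is served by $\Lambda_q=S_{3q+1}$, by (7).
- If $c=2$, every earlier budget has $v(K)\le t_2$ and is served by $\Lambda_q=S_{3q+2}$, by (7).

In all cases $|\Lambda_m|\le2k_{3m+c}$. Minimality of $c$ gives $k_{3m+c}\le4k_{3m}$, except possibly when $c=2$ and $m=q$. If $c=2$ and $k_{3q+2}>4k_{3q}$, replace $\Lambda_q$ by $O_dS_{3q}$. This list has length at most $2k_{3q}$. It serves the budgets below $n$ and those in $[k_{3q+2},b]$, which is all that $\Lambda_q$ was used for. ∎

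### 3) All budgets

**Lemma 2.** Every budget $b$ has a $9$-schedule.

*Proof.* We use strong induction on $b$. Put
$$a=N(v(b)/r),\qquad b'=\min\{b,9a\},\qquad a'=N(v(b')/r)\le a.$$
It suffices to serve $d,\dots,b'$ with $|L_1|\le8a$ and $|L_i|\le9N(v(b')/r^i)$ for $i\ge2$. Indeed, appending $O_a$ to $L_1$ then gives length at most $9a$ and serves $(b',b]$.

If $b'\le C\lambda$, apply Lemma 1 to $b'$. If $a'\le8a/9$, then $b'<b$, and the induction hypothesis for $b'$ suffices.

In the remaining case, $b'>C\lambda$ and $a'>b'/11$. Take a $9$-schedule $L'_1,\dots,L'_q$ for $a'-1$. Since $v(a'-1)<v(b')/r$,
$$|L_i'|\le9N(v(b')/r^{i+1}).$$
Set $L_{i+1}=L'_i$ for $i<q$. By (5) and (6), the last list satisfies
$$|L_q'|\le9\Big(2+\frac{\lambda b'}{r^q}\Big)\le\frac{27b'}{C\lambda}\le\tau,\qquad\text{where }\tau=\frac{a'}{4\lambda}.$$

Choose an integer $n\in[a',b']$ maximizing $v(n)2^{-n/\tau}$, and set $L_1=L_q'O_n$. Since $v(n)\le rv(a')$, we have $n-a'\le\tau\log_2r\le a'$. Hence $|L_1|\le3a'\le8a$.

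It remains to show that $L_1$ serves each $K\in[a',b']$. This is clear if $O_n$ is complete by position $K$, since $v(n)\ge v(b')/r$. Otherwise put $x=(n+\tau-K)/\tau>0$. The prefix contains $k\ge K-\tau\ge3a'/4$ entries of $O_n$, and $n-k\le x\tau$. So $\mu(n-k)/k\le rx/3$.

The choice of $n$ gives $v(K)\le2^{1-x}v(n)$. By (4), the ratio of $v(K)$ to the value of the prefix is at most
$$2^{1-x}(1+rx/3)\le2+2r/3\le r.\qquad∎$$

### 4) Part (b)

Now let $r,g,\epsilon$ be as in part (b), and put $q=\lceil\log_g(12\mu^2/\epsilon)\rceil$. For $j\ge0$ with $g^jv(d)\le v(M)$, let $n_j=N(g^jv(d))$. In increasing order of $j$, append $O_{n_j}$ to list $j\bmod q$.

For $j<q$, nothing precedes $O_{n_j}$. For $j\ge q$, (4) with $k=d$ gives $n_j\ge g^q/\mu$. Then (5) gives
$$n_{j-q}\le2+\mu n_j/g^q\le3\mu n_j/g^q\le\epsilon n_j/(4\mu).$$
Summing a geometric series, at most $\epsilon n_j/(2\mu)$ entries precede $O_{n_j}$ in its list. By (4), that list has value at least $g^jv(d)/(1+\epsilon)$ from position $n_j$ on.

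Every budget $K$ satisfies $g^jv(d)\le v(K)<g^{j+1}v(d)$ for some $j$, and then $K\ge n_j$. It is served because $g(1+\epsilon)\le r$. ∎

## Appendix B: Proof of Theorem 2

Fix $\mathcal A$ of size $n$ and restrict all vectors and matrices to it.

### 1) Normalization

Each $\Sigma_t$ has condition number at most $\kappa$, since the largest eigenvalue is convex and the smallest is concave. For each $t$, divide $\Sigma_t$ and $\Delta$ by $\lambda_{\min}(\Sigma_t)$, and divide $\delta$ by its square root. The integrands in (1) do not change. We suppress $t$, so that $I\preceq\Sigma\preceq\kappa I$.

For matrix functions of $t$, write $\langle X,Y\rangle=\int\operatorname{tr}\{X^TY\}\,d\nu$. For vector functions, use $\alpha$ in place of $\nu$. The associated norms are written $\|\cdot\|$. Put
$$G=\Sigma^{-1/2},\qquad z=G\delta,\qquad Z=G\Delta G.$$

Let $\mathcal B\subseteq\mathcal A$ have selection matrix $\Phi$. Define $E=\Sigma\Phi^T\Sigma_{\mathcal B}^{-1}\Phi$, $\delta'=E\delta$ and $\Delta'=E\Delta E^T$. Then $\delta'_{\mathcal B}=\delta_{\mathcal B}$ and $\Delta'_{\mathcal B}=\Delta_{\mathcal B}$. Moreover $GE=\Pi G$, where $\Pi$ is the orthogonal projector onto the range of $\Sigma^{1/2}\Phi^T$. Thus
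$$f_{\rm m}(\mathcal B)=\|\Pi z\|^2=\|G\delta'\|^2,\qquad f_{\rm c}(\mathcal B)=\|\Pi Z\Pi\|^2=\|G\Delta'G\|^2.\tag{8}$$
In particular, $f$ is non-decreasing.

### 2) A low-rank part of $Z$

If $\Delta=0$ on $\mathcal A$, take $X=R=0$ below and omit all estimates of $f_{\rm c}$.

Otherwise, let $w_1,\dots,w_n$ be a $\Sigma_0$-orthogonal basis with $\Sigma_1w_l=\gamma_l\Sigma_0w_l$ and $\gamma_1\ge\dots\ge\gamma_n$, for the unnormalized matrices. The vectors $\Sigma^{1/2}w_l$ are orthogonal eigenvectors of $Z$, with eigenvalues
$$\zeta_l(t)=\frac{\gamma_l-1}{1+t(\gamma_l-1)}.$$
These are non-increasing in $l$ for every $t$. Let $Z_j$ be the part of this spectral decomposition with $l\le j$ or $l>n-j$.

If $|\mathcal B|=n-j$, Cauchy interlacing shows that the eigenvalues $\zeta_l'$ of $Z$ compressed to the range of $\Pi$ satisfy $\zeta_l\ge\zeta'_l\ge\zeta_{l+j}$. Comparing positive and negative parts separately gives
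$$f_{\rm c}(\mathcal B)\ge\|Z\|^2-\|Z_j\|^2.\tag{9}$$

Let $h$ be the least integer with $\|Z_h\|\ge\|Z\|/2$, and put $X=GZ_hG/\|Z_h\|$. Then
$$\langle X,\Delta\rangle\ge\|Z\|/2,\qquad\|X\|\le\|X\Sigma^{1/2}\|\le\|\Sigma^{1/2}X\Sigma^{1/2}\|=1.\tag{10}$$
Let $R$ be the orthogonal projector onto the span of the $w_l$ used in $Z_h$. It does not depend on $t$, has rank at most $2h$, and satisfies $RX=X$.

### 3) The ordering

Call an index *light* if its row carries at most a fraction $16/n$ of the squared norm of each of
$$\delta,\quad G^2\delta,\quad\Delta,\quad\Delta G^2,\quad G^2\Delta,\quad GZ,\quad X\Sigma^{1/2},\quad R.\tag{11}$$
By Markov's inequality, at least $n/2$ indices are light.

Give each ordered pair $i\ne l$ the weight $\int X_{il}^2\,d\nu$. The total weight is at most one. Starting from the light indices, repeatedly delete one of largest incident weight. A deletion from $p\ge2$ indices leaves at most a fraction $(p-2)/p$ of the weight. We obtain nested sets $\mathcal D_j$ of $j$ light indices, whose internal weight is at most $4j^2/n^2$.

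Let $\ell=\lfloor n/64\rfloor$. For $j\le\ell$, the last $j$ elements of our ordering are $\mathcal D_j$. For such $j$, put $\eta=16j/n\le1/4$, and let $P$ be the coordinate projector onto $\mathcal D_j$. Every $Y$ in (11) satisfies
$$\|PY\|^2\le\eta\|Y\|^2.\tag{12}$$
Hence, for $\mathcal B=\mathcal A\setminus\mathcal D_j$,
$$\|\delta_{\mathcal B}\|^2\ge\tfrac12\|\delta\|^2,\qquad\|\Delta_{\mathcal B}\|^2\ge\tfrac12\|\Delta\|^2.\tag{13}$$

Order $\mathcal A\setminus\mathcal D_\ell$ from the back, each time deleting the index that least reduces
$$T(\mathcal B)=\|\delta_{\mathcal B}\|^2+\|\Delta_{\mathcal B}\|^2.$$
This defines $\pi$.

### 4) Prefixes with $n-k>\ell$

We have $T/\kappa^d\le f\le T$, and each term of $T$ involves at most $d$ indices. A deletion from $p$ indices therefore keeps at least a fraction $(p-d)/p$ of $T$. With (13), for $k\ge d$,
$$f(\pi[k])\ge\frac{\binom kd}{\binom nd}\,\frac{T(\mathcal A)}{2\kappa^d}\ge\frac14\Big(\frac k{\kappa n}\Big)^df(\mathcal A).$$
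Since $n<64(n-k)$, this gives (2) with $256\kappa$ in place of $\mu$.

### 5) Prefixes with $j=n-k\le\ell$

Let $\mathcal B=\mathcal A\setminus\mathcal D_j$ and $y=\kappa\eta$. We show that
$$f(\mathcal A)\le(1+72y)^df(\mathcal B).\tag{14}$$
This proves (2), because $72y\le1152\kappa j/k$.

*Small $y$.* The matrix $I-\Pi$ projects onto the range of $GP$. The nonzero columns of $GP$ have Gram matrix at least $I/\kappa$, so $I-\Pi\preceq\kappa GPG$. By (8) and (12),
$$f(\mathcal A)-f(\mathcal B)\le\|(I-\Pi)z\|^2+2\|(I-\Pi)Z\|^2\le\kappa\|PGz\|^2+2\kappa\|PGZ\|^2\le2yf(\mathcal A).$$
For $y\le1/4$, this gives $f(\mathcal A)\le(1+4y)f(\mathcal B)$, and (14) follows.

For $y>1/4$, put $\Gamma=2(1+4\sqrt y)^2\le72y$. It suffices to prove $f_{\rm m}(\mathcal A)\le\Gamma f_{\rm m}(\mathcal B)$ and $f_{\rm c}(\mathcal A)\le\Gamma^2f_{\rm c}(\mathcal B)$.

*Mean term.* Let $\sigma^2=f_{\rm m}(\mathcal B)$. By (8), $\|\delta'\|\le\sqrt\kappa\sigma$. By (13), $\|\delta\|\le\sqrt2\|\delta'\|$. So $\delta-\delta'$ has norm at most $3\sqrt\kappa\sigma$, and it is supported on $\mathcal D_j$. Therefore
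$$\|z\|^2=\langle z,G\delta'\rangle+\langle PG^2\delta,\delta-\delta'\rangle\le\|z\|\,\sigma(1+3\sqrt y),$$
which gives the claim for $f_{\rm m}$.

*Covariance term.* If $j<h$, then (9) gives $f_{\rm c}(\mathcal B)\ge\frac34f_{\rm c}(\mathcal A)$, which is enough. Assume $j\ge h$.

For a light index $i$, row $i$ of $R$ has squared Euclidean norm at most $32h/n\le2\eta$. Since $X=RX$, Cauchy-Schwarz gives $X_{ii}^2\le2\eta\sum_lX_{il}^2$. Also $\|PX\|^2\le\|PX\Sigma^{1/2}\|^2\le\eta$. Adding the off-diagonal weight of $\mathcal D_j$,
$$\|PXP\|^2\le2\eta^2+4j^2/n^2\le4\eta^2.\tag{15}$$

Now let $\sigma^2=f_{\rm c}(\mathcal B)$ and $U=\Delta-\Delta'$. By (8) and (13),
$$\|\Delta'G\|\le\sqrt\kappa\sigma,\qquad\|\Delta'\|\le\kappa\sigma,\qquad\|U\|\le3\kappa\sigma.$$
The matrix $U$ is supported on the rows and columns in $\mathcal D_j$. By (12), applied to $\Delta G^2$ and its transpose, the part of $\Delta G^2$ on these positions has norm at most $\sqrt{2\eta}\,\|\Delta G\|$. Thus
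$$\|\Delta G\|^2=\langle\Delta G,\Delta'G\rangle+\langle\Delta G^2,U\rangle\le\|\Delta G\|\sqrt\kappa\,\sigma(1+5\sqrt y).$$
It follows that $\|UG\|\le\sqrt\kappa\,\sigma(2+5\sqrt y)$.

Finally, $U=PU+UP-PUP$, and both $X$ and $U$ are symmetric. Using (10), (12) and (15),
$$\begin{aligned}\tfrac12\|Z\|&\le\langle X,\Delta'\rangle+2\langle PX\Sigma^{1/2},UG\rangle-\langle PXP,U\rangle\\&\le\sigma\big[1+2\sqrt y\,(2+5\sqrt y)+6y\big]\le\sigma(1+4\sqrt y)^2.\end{aligned}$$
So $f_{\rm c}(\mathcal A)=\|Z\|^2\le\Gamma^2f_{\rm c}(\mathcal B)$. This proves (14). ∎

## Appendix C: Proof of the Lower Bounds in Theorem 3

### 1) Part (a)

Let $\beta=\lfloor\kappa^{1/(q+2)}\rfloor$. If $\beta=1$, the claimed bound is below one and holds trivially, as does its square in Theorem 4. Assume $\beta\ge2$ and fix any even $m\ge2$. Take independent blocks $\mathcal B_0,\dots,\mathcal B_q$, where $\mathcal B_j$ has size $n_j=m\beta^j$ and weight $\beta^{2j}$.

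Let $\mathcal A$ have size $n_j$ and omit at least $m/2$ sensors of $\mathcal B_j$. We bound its SNR using (3).

- The earlier blocks contribute at most $2\beta^{2j-2}$ in total.
- Each selected sensor of $\mathcal B_j$ contributes at most $2\beta^{2j}/(\kappa m)$.
- A later block $\mathcal B_l$ is at most half selected, so each of its selected sensors contributes at most $2\beta^l/(\kappa m)$.

The last two quantities are at most $2\beta^{j+q}/(\kappa m)$. Hence
$$s(\mathcal A)\le2\beta^{2j-2}+2\beta^{2j+q}/\kappa\le4\,s(\mathcal B_j)/\beta^2.\tag{16}$$

Suppose that $\pi[n_i]$ omits fewer than $m/2$ sensors of $\mathcal B_i$. It then contains more than $m/2$ of them. For every $j>i$, the prefix $\pi[n_j]$ therefore omits more than $m/2$ sensors of $\mathcal B_j$.

Each ordering thus escapes (16) at no more than one of the $q+1$ budgets $n_j$. At some budget, all $q$ orderings obey (16). Their loss is at least $\beta^2/4\ge\kappa^{2/(q+2)}/9$. All budgets used are at least $m$, which was arbitrary.

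### 2) Part (b)

Fix $g>\rho$ and an integer $p\ge1$. Put
$$\beta=\lfloor\kappa^{1/(p+2)}\rfloor,\qquad m=\lfloor(2-1/p)\log_g\beta\rfloor,$$
with $\kappa$ large enough that $\beta\ge4$ and $m\ge2$. For $0\le i<p$ and $0\le j<m$, take an independent block $\mathcal B_{ij}$ of size $m\beta^i+j$ and weight $\beta^{2i}g^j$. The blocks with a given $i$ form *group $i$*. Their weights are at most $\beta^{2i+2-1/p}$.

Let $\mathcal A\ne\mathcal B_{ij}$ have the same size as $\mathcal B_{ij}$, which is less than $2m\beta^i$.

- Earlier groups contribute at most $pm\beta^{2i-1/p}$.
- At most one block of group $i$ is complete in $\mathcal A$, and its weight is at most $s(\mathcal B_{ij})/g$.
- Incomplete blocks of group $i$ contribute at most $\beta^{2i+2}/\kappa$ per selected sensor.
- A block of a later group $l$ has at least $\beta^l$ unselected sensors, so it contributes at most $\beta^{l+2}/\kappa$ per selected sensor.

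The last two contributions total at most $2m\beta^{2i+p+1}/\kappa\le2m\beta^{2i-1}$. Since $m=O(\log\beta)$, for large $\kappa$ we obtain
$$\frac{s(\mathcal A)}{s(\mathcal B_{ij})}\le\frac1g+\frac{pm}{\beta^{1/p}}+\frac{2m}\beta<\frac1\rho.$$

Loss at most $\rho$ therefore requires every $\mathcal B_{ij}$ to be a prefix of some ordering. The blocks are disjoint, so these orderings are distinct. Hence
$$Q_1(\rho,\kappa)\ge pm=\Big(\frac{2p-1}{p+2}+o(1)\Big)\log_g\kappa.$$
Letting $p\to\infty$ and $g\downarrow\rho$ completes the proof. ∎
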